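# Kernel density estimators: distribution free limit laws on the whole space, without smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f_{n,h}$ be the kernel density estimator based on $n$ independent observations with law $P$ on $\mathbf R^d$ and on the kernel $c(1-|x|^2)_+^r$, $r>1$. Let $T_n$ be the centered supremum, over all $t\in\mathbf R^d$ and all $h\in[n^{-1/d},1]$, of a penalized empirical log-likelihood ratio for $Ef_{n,h}(t)$. We prove that $\Pr\{T_n\le x\}=\exp\{-\Lambda_n(P)e^{-x}\}+o(1)$ uniformly over any tight family of laws, where $\Lambda_n(P)$ is explicit and can be estimated from the sample. For every law with a density, $\Lambda_n(P)$ tends to the same positive constant, and it does so uniformly over tight families of uniformly bounded densities. With the estimated norming, the limit is double exponential for every law of dimension larger than $d-1$, singular or not, and $d-1$ cannot be included. The resulting confidence bands for $Ef_{n,h}$ are asymptotically valid for every law and asymptotically exact for every density.

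*Mathematics Subject Classification (2020):* Primary 62G07; secondary 62G15, 60G70, 28A80

*Key words and phrases:* Kernel density estimator – Confidence band – Empirical likelihood – Double exponential law – Dimension of a measure

## 1. Introduction

Let $X_1,\dots,X_n$ be independent with law $P$ on $\mathbf R^d$, let $P_n$ be their empirical measure, and let
$$f_{n,h}(t)=\frac1{nh^d}\sum_{i=1}^nK\Big(\frac{t-X_i}h\Big).$$
Kolmogorov's theorem gives a band for a distribution function that covers the whole line, is valid for every law, and is asymptotically exact for every continuous law. Our aim is a theorem of this kind for $Ef_{n,h}(t)$, simultaneously in $t$ and $h$.

For $\tau=(t,h)$ put
$$g_\tau(x)=\frac1{\|K\|_2}K\Big(\frac{t-x}h\Big),\qquad \ell(\tau,s)=\sum_{i=1}^n\log\big(1+s(g_\tau(X_i)-Pg_\tau)\big),$$
where $|s|\le s_0:=\|K\|_2/(4\|K\|_\infty)$. The law enters only through $Pg_\tau=h^dEf_{n,h}(t)/\|K\|_2$. Apart from the restriction on $s$, $\sup_s\ell(\tau,s)$ is the empirical log-likelihood ratio. Where the data are plentiful it behaves like one half of the squared standardized deviation of $f_{n,h}(t)$.

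Fix a probability density $W$ proportional to $(1+|x|^2)^{-N_0}$, $N_0>d/2$, and set
$$w_\tau(x)=W\Big(\frac{t-x}h\Big),\quad p(\tau)=Pw_\tau,\quad \hat p(\tau)=P_nw_\tau+\frac1n,\quad \mathcal L(y)=\log\Big(e+\frac1y\Big).$$
Our statistic is
$$T_n=\sup_{\tau\in\mathcal T_n}\ \sup_{|s|\le s_0}\Big\{\ell(\tau,s)-|s|\sqrt{\frac{n\hat p(\tau)}{2\mathcal L(\hat p(\tau))}}+\log\hat p(\tau)\Big\}-\log b_n,\tag{1.1}$$
where $\mathcal T_n=\mathbf R^d\times[n^{-1/d},1]$ and $b_n=\frac2{d(d+2)}(\log n)^{(d+2)/2}$. The last term in the braces is the essential one. The middle term widens the confidence intervals slightly, and controls windows in which almost all the mass sits where the kernel is small.

Let $K(x)=c(1-|x|^2)_+^r$ with $r>1$, for instance the biweight kernel. We prove that, uniformly over any tight family of laws,
$$\Pr\{T_n\le x\}=\exp\{-\Lambda_n(P)e^{-x}\}+o(1),\tag{1.2}$$
where $\Lambda_n(P)$ is the bounded functional (1.4) below. The law may have atoms or a singular part, and its density, if there is one, may be unbounded, nowhere continuous and heavy tailed. The behavior of $\Lambda_n(P)$ is controlled by the dimension of $P$.

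(i) If $P$ has dimension $d$, and in particular if it has a density, then $\Lambda_n(P)$ tends to an explicit constant $\gamma>0$ that depends only on $K$. Hence
$$\Pr\{T_n-\log\gamma\le x\}\to e^{-e^{-x}}.\tag{1.3}$$
The convergence is uniform over, for example, all densities on the unit cube bounded by a given constant. No common modulus of continuity is needed.

(ii) If $P$ has dimension larger than $d-1$, then (1.3) holds with $\Lambda_n(P_n)$ in place of $\gamma$. On the line this covers every law of positive dimension, such as the Cantor law. The statement fails for some laws of dimension $d-1$.

(iii) One band, computed from the data without resampling, is asymptotically valid for every law and exact for every law in (i).

Statement (i) holds for every compactly supported $C^1$ kernel. For such kernels we also obtain (1.3) for every density and a single bandwidth with $\log n/n\ll h_n^d\le n^{-\varepsilon_0}$. The bands are for $Ef_{n,h}$, so bias is a separate matter, and no rate of convergence is claimed.

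The classical limit theorems of Bickel and Rosenblatt (1973) and Rio (1994) concern a compact set on which the density $f$ is regular and bounded away from zero; see also Giné and Nickl (2010). Giné, Koltchinskii and Sakhanenko (2004) treated the whole line, for Hölder continuous, piecewise monotone densities and weights of order at most $f^{-\beta}$, $\beta<1/2$. Their normings depend on $f$, and are estimated there and in their companion paper (2003). They also showed that for the natural weight $f^{-1/2}$ the limit is governed by the extreme observations. Their norming equation is our starting point. It expresses the expected number of exceedances as an integral over locations. If the squared level at $t$ is lowered by $2\log f(t)$, the integrand becomes a multiple of $f$, whose integral is known.

Chernozhukov, Chetverikov and Kato (2014) calibrate bands by the bootstrap, also over sets of bandwidths, typically on a compact set where $f$ is bounded below. Einmahl and Mason (2005) give rates uniformly in the bandwidth, and Kim, Shin, Rinaldo and Wasserman (2019) give rates for singular laws. Portier (2026) gives explicit bands on the whole line for all bandwidths, which are conservative. Empirical likelihood bands for densities go back to Hall and Owen (1993). Varron and Van Keilegom (2011) found first order limits for smoothed empirical likelihood uniformly in the bandwidth, and noted that a band requires the limit distribution. Penalties depending on the size or mass of a window come from Dümbgen and Spokoiny (2001), Dümbgen and Walther (2008) and Rivera and Walther (2013). Multiscale double exponential limits in regression are due to Sharpnack and Arias-Castro (2016) and Proksch, Werner and Munk (2018). For the $L_1$ norm, a limit theorem valid for all densities on the line was proved by Giné, Mason and Zaitsev (2003). We know of no earlier one for a supremum.

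The proof uses no Gaussian coupling. Since $e^{\ell(\tau,s)}$ is a likelihood ratio, we can change measure, as in Siegmund and Yakir (2000), and then use the blocks of Pickands (1969). The resulting constant is a volume of the kind that Siegmund and Worsley (1995) computed for Gaussian scale space. Two further ingredients remove the regularity assumptions. One is a tail bound with the exact power of the level, valid for all laws. The other is entropy: a law of full dimension looks like Lebesgue measure at most locations and scales, and a law of dimension above $d-1$ stays away from spheres and hyperplanes at a positive fraction of them. Averaging entropy over scales is an idea from fractal geometry; see Hochman and Shmerkin (2012).

Section 1.1 lists the assumptions. Section 2 contains the local estimates, and Section 3 proves (1.2). Section 4 gives the distribution free limit, and Section 5 treats data-dependent normings and confidence bands. The main results are Theorems 4, 6 and 9.

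### 1.1. General assumptions

We always assume

(K1) $K$ is continuously differentiable, vanishes outside the unit ball, and has integral one.

For laws without a density we will mostly need

(K2) $K(x)=c(1-|x|^2)_+^r$ for some $r>1$.

The law $P$ ranges over a family $\mathcal P$, which may consist of one element. We work in one of two settings, and define $T_n$ by (1.1) in both.

(A) *All bandwidths.* $\mathcal P$ is tight, $k=d+1$, and $\mathcal T_n$ and $b_n$ are as above. We put $d\lambda_n=h^{-d-1}dt\,dh$ on $\mathcal T_n$ and $J_n=d^{-1}\log n$.

(S) *A single bandwidth.* The laws in $\mathcal P$ have densities lying in a compact subset of $L_1(\mathbf R^d)$, and $\mathcal T_n=\mathbf R^d\times\{h_n\}$, where $nh_n^d/\log n\to\infty$ and $h_n^d\le n^{-\varepsilon_0}$ for some $\varepsilon_0>0$. We put $k=d$, $d\lambda_n=h_n^{-d}dt$, $J_n=1$ and $b_n=(\log h_n^{-d})^{(d-1)/2}$.

In both settings $b_n\asymp J_n(\log n)^{(k-1)/2}$, and
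$$d\mu_n:=J_n^{-1}p\,d\lambda_n$$
is a probability measure on $\mathcal T_n$.

Let $\mathbf K(x)\in\mathbf R^{k+1}$ be $(K,\nabla K,-x\cdot\nabla K)/\|K\|_2$ in setting (A) and $(K,\nabla K)/\|K\|_2$ in setting (S), with coordinates numbered from $0$. Define
$$G(\tau)=\frac1{p(\tau)}\int(\mathbf K\mathbf K^{\top})\Big(\frac{t-x}h\Big)dP(x),\qquad G_0=\int(\mathbf K\mathbf K^\top)(x)\,dx.$$
Since $|\mathbf K|^2\le CW$, these matrices are uniformly bounded. For a nonnegative definite matrix $G$ with $v=G_{00}$ put
$$\Phi(G)=(\pi v)^{-(k+1)/2}e^{-1/\sqrt v}\sqrt{\det G},$$
and $\Phi(G)=0$ if $v=0$. This function is continuous. Finally,
$$\Lambda_n(P)=\frac1{b_n}\int_{\mathcal T_n}\Phi(G(\tau))\,\mathcal L\Big(p(\tau)+\frac1n\Big)^{(k-1)/2}p(\tau)\,d\lambda_n(\tau),\tag{1.4}$$
$$\gamma=\Phi(G_0)=e^{-1}\pi^{-(k+1)/2}\sqrt{\det G_0}.$$
The numbers $\Lambda_n(P)$ are uniformly bounded. Also $\gamma>0$: a linear relation among the coordinates of $\mathbf K$ would make $K$ homogeneous about a point or exponential along a direction, which compact support excludes.

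Let $D(x,\rho)$ be the closed ball of center $x$ and radius $\rho$. The *dimension* $\dim\mathcal P$ of a tight family is the supremum of the numbers $a\ge0$ for which
$$\lim_{\rho\to0}\sup_{P\in\mathcal P}P\{x:P(D(x,\rho))>\rho^a\}=0.\tag{1.5}$$
The set in (1.5) has volume at most $C\rho^{d-a}$. So every tight family with uniformly integrable densities has dimension $d$, and in particular so does every single law with a density.

The letters $c,C$ denote positive constants that do not depend on $n$ or $P$. To prove uniformity over $\mathcal P$ we let $P\in\mathcal P$ depend on $n$, without showing this in the notation.

## 2. Tail probabilities on a single box

In this section $P$ is arbitrary and $Q=[0,\eta]^k$, $\eta\le1$. A point $z\in Q$ stands for $\tau=(z,1)$ if $k=d$, and for $\tau=((z_1,\dots,z_d),e^{z_{d+1}})$ if $k=d+1$. Put $p=\int W\,dP$ and $m=np$. All the $g_z$ vanish outside a fixed ball $S$, and $P(S)\le Cp$.

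Given $L\ge1$ and $A\ge1$, let
$$\Theta=\big\{\theta=(z,s):z\in Q,\ |s|\le s_0\wedge A\sqrt{L/m}\big\},\qquad\|(z,s)\|=A\sqrt L\,|z|+\sqrt m\,|s|.$$
Let $a_\theta=\log(1+s(g_z-Pg_z))$. Then $P_\theta=e^{a_\theta}P$ is a probability measure, $1/2\le e^{a_\theta}\le3/2$, and $e^{\ell(\theta)}$ is the likelihood ratio of the sample. Write $E_\theta$ for expectation under $P_\theta$, and put
$$\Sigma(\phi)=\sum_{i=1}^n(\phi(X_i)-P_\theta\phi),\quad I(\theta)=nP_\theta a_\theta,\quad I(\theta,\theta')=nP_\theta(a_\theta-a_{\theta'})\ge0.$$
Thus
$$\ell(\theta)=I(\theta)+\Sigma(a_\theta),\qquad\ell(\theta')-\ell(\theta)=\Sigma(a_{\theta'}-a_\theta)-I(\theta,\theta').\tag{2.1}$$
Because the densities $e^{a_\theta}$ are bounded above and below,
$$I(\theta)\asymp n\operatorname{Var}_\theta a_\theta,\qquad I(\theta,\theta')\asymp n\operatorname{Var}_P(sg_z-s'g_{z'}),\tag{2.2}$$
$$|a_{\theta'}-a_{\theta''}|\le Cm^{-1/2}(1_S+p)\|\theta'-\theta''\|.\tag{2.3}$$

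We use the following standard chaining bound. Let $y$ range over a set of diameter at most $2$ in a normed space of dimension $k+1$, and suppose $|\phi_y-\phi_{y'}|\le m^{-1/2}(1_S+p)\|y-y'\|$. Then, for each $b>0$ and all $m\ge m(b)$,
$$E_\theta\exp\Big(b\sup_{y,y'}|\Sigma(\phi_y-\phi_{y'})|\Big)\le C(b).\tag{2.4}$$
Indeed, each $U=|\Sigma(\phi_y-\phi_{y'})|/\|y-y'\|$ satisfies $E_\theta e^{bU}\le2e^{Cb^2}$ for $b\le\sqrt m$. The supremum is at most $C\sum_{j\ge1}2^{-j}U_j$, where $U_j$ is a maximum of $C2^{j(k+1)}$ such variables. Hölder's inequality with exponents $2^j$ gives (2.4).

Set
$$\zeta=\frac{|\Sigma(a_\theta)|}{\sqrt{I(\theta)\vee L}}+\sup_{\theta'\in\Theta}\frac{|\Sigma(a_{\theta'}-a_\theta)|}{1+\|\theta'-\theta\|^{3/2}}.$$
Apply Bernstein's bound to the first term, and (2.4), after rescaling, to the balls of radii $2^j$ about $\theta$. For $m$ and $L$ larger than a constant depending on $b$, this gives
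$$E_\theta e^{b\zeta}\le C(b).\tag{2.5}$$

The next lemma allows us to localize $\ell(\theta)$ without losing control of $\zeta$.

**Lemma 1.** *Let $\xi$ be a seminorm of the process $\Sigma$, let $\psi\ge0$ be convex and nondecreasing, and let $\mathcal I$ be an interval of length one. For $n\ge2$,*
$$E_\theta\big[\psi(\xi);\ \ell(\theta)\in\mathcal I\big]\le CI(\theta)^{-1/2}E_\theta\psi(2\xi).$$

*Proof.* Split the sample into two nearly equal parts, with seminorms $\xi_1$ and $\xi_2$. Then $2\psi(\xi)\le\psi(2\xi_1)+\psi(2\xi_2)$. Given one part, the probability that $\ell(\theta)\in\mathcal I$ is at most $CI(\theta)^{-1/2}$. This follows from the Berry–Esseen theorem applied to the other part, whose summands are bounded and whose variance is of order $I(\theta)$. Finally, $E_\theta\psi(2\xi_j)\le E_\theta\psi(2\xi)$ by Jensen's inequality. □

**Proposition 2.** *There is a constant $C$, depending only on $K$ and $W$, such that if $m,L\ge C$ and $Q'\subset Q$ is covered by $N$ cubes of side $L^{-1/2}$, then*
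$$\Pr\{\ell(z,s)>L\text{ for some }(z,s)\in\Theta\text{ with }z\in Q'\}\le CA^{k+1}NL^{-1/2}e^{-L}.$$

*Proof.* Let $U(\theta)$ be the event that $\ell(\theta')>L$ for some $\theta'\in\Theta$ with $\|\theta'-\theta\|\le1$. Put
$$Y=\ell(\theta)-L,\qquad\kappa(\theta)=\exp\Big(-\frac{|I(\theta)-L|}{\sqrt{I(\theta)\vee L}}\Big).$$
By (2.1), $Y>-2\zeta$ on $U(\theta)$, and always $\log(1/\kappa)\le\zeta+|Y|/\sqrt L$. Hence, for $L\ge16$,
$$\Pr U(\theta)=e^{-L}E_\theta[e^{-Y};U(\theta)]\le e^{-L}\kappa(\theta)^2E_\theta e^{6\zeta-|Y|/2}.\tag{2.6}$$
If $I(\theta)\ge L/2$, sum Lemma 1 over unit intervals for $Y$ and use (2.5). If $I(\theta)<L/2$, use (2.5) and $\kappa\le e^{-\sqrt L/2}$. In both cases
$$\Pr U(\theta)\le CL^{-1/2}e^{-L}\kappa(\theta).\tag{2.7}$$

Take a 1-net made of at most $CA^kN$ values of $z$ and at most $CA\sqrt L$ equally spaced values of $s$, with spacing of order $m^{-1/2}$. For fixed $z$, the function $s\mapsto I(z,s)$ is convex and vanishes at $0$. So, where it exceeds $L/2$, its values at consecutive net points differ by at least $c\sqrt L/A$. Where $I\notin[L/2,2L]$ we have $\kappa\le e^{-\sqrt L/2}$. Therefore, for each $z$ and each $\rho\ge0$,
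$$\sum_{s:\,|I(z,s)-L|\ge\rho\sqrt L}\kappa(z,s)\le CA\big(e^{-\rho/2}+\sqrt Le^{-\sqrt L/2}\big).\tag{2.8}$$
Take $\rho=0$ and sum (2.7) over the net. □

For the exact asymptotics, fix $A$ and a closed cube $Q'\subset Q$, and suppose that
$$L\to\infty,\qquad m/L\to\infty,\qquad p\to0,\qquad P/p\to\nu\ \text{ vaguely}.\tag{2.9}$$
Let $G_\nu(z)$ be the Gram matrix of $(g_z,\nabla_zg_z)$ in $L_2(\nu)$, and let $v(z)=\nu g_z^2$. Let
$$F=\big\{\ell(z,s)-|s|\sqrt{m/(2L)}>L\text{ for some }(z,s)\in\Theta\text{ with }z\in Q'\big\}.$$

**Proposition 3.** *Under (2.9),*
$$\limsup\frac{\Pr F}{L^{(k-1)/2}e^{-L}}\le\int_{Q'}\Phi(G_\nu(z))\,dz.\tag{2.10}$$
*The ratio converges to this integral if, for every $z\in Q'$, $v(z)>2/A^2$, $G_\nu(z)$ is nonsingular, and $g_z$ is not a multiple in $L_2(\nu)$ of any $g_{z'}$ with $z'\in Q'\setminus\{z\}$.*

*Proof.* Put $u=\sqrt{2L}$. Constants may now depend on $A$ and $\nu$. Since $s\to0$ uniformly on $\Theta$,
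$$I(z,s)=\tfrac12ms^2(v(z)+o(1)),\quad\partial_sI=ms(v(z)+o(1)),\quad|\nabla_zI|\le CL.\tag{2.11}$$

*Step 1 (a small cube).* Fix $R\ge1$. Let $z_n\to z$ with $v:=v(z)>2/A^2$. Let $F'$ be defined like $F$, but with the cube $z_n+[0,R/u]^k\subset Q$ in place of $Q'$ and with the sign of $s$ prescribed. Put $M=G_\nu(z)/v$, and let $\Gamma$ be the Schur complement of $M_{00}=1$ in $M$, so that $\det\Gamma=\det M$. We claim that
$$u\sqrt{2\pi}\,e^L\Pr F'\to e^{-1/\sqrt v}H_R(\Gamma),\tag{2.12}$$
where
$$H_R(\Gamma)=E\exp\sup_{y'\in[0,R]^k}\big(y'\cdot Z'-\tfrac12y'^\top\Gamma y'\big),\qquad Z'\sim N(0,\Gamma).$$

Take $s>0$; the other sign is treated in the same way. Let $\theta=(z_n,s_n)$ solve $I(\theta)=L$, so that $s_n\sim u/\sqrt{mv}$. For $y=(y_0,y')$ put $\theta_y=(z_n+y'/u,\ s_n+y_0/\sqrt{mv})$. If $|y_0|>\rho$, then $|I(\theta_y)-L|\ge(c\rho-CR)\sqrt L$ by (2.11). By (2.7) and (2.8), these $y$ contribute to the left side of (2.12) an amount whose upper limit tends to zero as $\rho\to\infty$. We may thus restrict to $|y_0|\le\rho$, with $\rho$ fixed and large.

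On this set, the uniform continuity of $\nabla K$ gives
$$a_{\theta_y}-a_\theta=y\cdot(\chi-P\chi)+r_y,\qquad\chi=(mv)^{-1/2}(g_{z_n},\nabla_zg_{z_n}),$$
with $r_0=0$ and $|\nabla_yr_y|=o(m^{-1/2})(1_S+p)$. With $Z=\Sigma(\chi)$, (2.1) becomes
$$\ell(\theta_y)-\ell(\theta)=y\cdot Z-\tfrac12y^\top My+\Sigma(r_y)+o(1),$$
and $E_\theta\sup_y|\Sigma(r_y)|\to0$ by (2.4).

Now $\Pr F'=e^{-L}E_\theta[e^{-Y};F']$, where $Y=\ell(\theta)-L=\Sigma(a_\theta)$, and $Y>-C(\rho,R)\zeta$ on $F'$. By Lemma 1 and (2.5), the part of the expectation where $|Y|>b$ is $O(e^{-b}/u)$. By Lemma 1 with $\psi(x)=x$, the part where $|Y|\le b$ and $\sup_y|\Sigma(r_y)|$ exceeds a fixed positive number is $o(1/u)$. It remains to find the joint law of $Y$ and $Z$ for bounded $Y$.

Fix $\xi\in\mathbf R^{k+1}$ and tilt the law of the sample by $e^{\xi\cdot Z}$. We have $E_\theta e^{\xi\cdot Z}\to e^{\xi^\top M\xi/2}$. After the tilt the observations are still i.i.d., and $Y$ has mean $u((M\xi)_0+o(1))$ and variance $u^2(1+o(1))$. Its summands are uniformly $o(1)$, so the Berry–Esseen error is $o(1/u)$. Hence, for every bounded interval $\mathcal I$,
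$$u\sqrt{2\pi}\,E_\theta[e^{\xi\cdot Z};Y\in\mathcal I]\to|\mathcal I|\exp\big(\tfrac12\xi^\top M\xi-\tfrac12(M\xi)_0^2\big).$$
The exponential on the right is the Laplace transform of $(0,Z')$. So, for $Y$ in bounded intervals, $u\sqrt{2\pi}$ times the law of $(Y,Z)$ converges weakly to the product of Lebesgue measure and the law of $(0,Z')$. The penalty $|s|\sqrt{m/(2L)}$ tends to $1/\sqrt v$, and $\min_{y_0}y^\top My=y'^\top\Gamma y'$. Integrating $e^{-Y}$ gives (2.12).

*Step 2 (upper bound).* Completing the square, as in Vitale (1996), we get
$$(2\pi)^{k/2}H_R(\Gamma)=\int e^{-\operatorname{dist}^2(x,\Gamma^{1/2}[0,R]^k)/2}dx=R^k\sqrt{\det\Gamma}+O(R^{k-1}),$$
uniformly over bounded $\Gamma$, singular or not. Where $v(z)<A^{-2}$ we have $I\le(1/2+o(1))L$, and by (2.8) this part of $Q'$ is negligible. Cover the rest by cubes from a grid of side $R/u$, replace $A$ by $2A$, and sum (2.12) over the cubes and the two signs. The limit (2.12) is uniform over the cubes, because $z_n$ was an arbitrary convergent sequence. Since
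$$2u^{k-1}(2\pi)^{-(k+1)/2}=L^{(k-1)/2}\pi^{-(k+1)/2},$$
letting $R\to\infty$ gives (2.10).

*Step 3 (lower bound).* Under the additional hypotheses, for large $n$,
$$I(\theta,\theta')\ge c\|\theta-\theta'\|^2\quad\text{if }z,z'\in Q'\text{ and }I(\theta)\ge L/2.\tag{2.13}$$
To see this, write $s=\sigma\sqrt{L/m}$. By (2.2), and because $P(S)\to0$, it suffices to bound
$$\frac{p^{-1}P(\sigma g_z-\sigma'g_{z'})^2}{|\sigma-\sigma'|^2+|z-z'|^2}$$
from below for $c\le|\sigma|\le A$ and $|\sigma'|\le A$. Suppose this ratio tends to zero along a sequence on which $(z,\sigma)$ and $(z',\sigma')$ converge. If the limits differ, then $\sigma g_z=\sigma'g_{z'}$ in $L_2(\nu)$, which is excluded. If they coincide, the difference quotients produce a null vector of $G_\nu(z)$, which is also excluded.

Suppose $I(\theta)\ge L/2$ and $\ell(\theta')>L$ for some $\theta'$ over $Q'$ with $\|\theta'-\theta\|\ge\rho\ge1$. By (2.1) and (2.13), $|Y|+2\zeta\ge c\sqrt\rho$. On this event we may insert the factor $\exp((|Y|+2\zeta-c\sqrt\rho)/4)$ in (2.6). So its intersection with $U(\theta)$ satisfies (2.7) with an additional factor $e^{-c\sqrt\rho/4}$.

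Fill $Q'$ with cubes of side $R/u$ separated by gaps $\sqrt R/u$. Let $F_i'$ be the events of Step 1 for these cubes and both signs. By the preceding paragraph and (2.8),
$$\sum_i\Pr\Big(F_i'\cap\bigcup_{j\ne i}F_j'\Big)\le\big(Ce^{-cR^{1/4}}+o(1)\big)L^{(k-1)/2}e^{-L}.$$
Here net points with $I<L/2$ are negligible, and the others are at distance at least $c\sqrt L$ from parameters of the opposite sign. Since $\Pr F$ is at least $\sum_i\Pr F_i'$ minus this sum, letting $R\to\infty$ completes the proof. □

## 3. Asymptotic distribution of the supremum for arbitrary laws

Let $\nu_\tau$ be the image of $P/p(\tau)$ under $x\mapsto(x-t)/h$. Since $\nu_\tau W=1$, these measures form a vaguely relatively compact set. We call $\mathcal P$ *flat* if $\nu_\tau$ tends vaguely to Lebesgue measure in $\mu_n$-probability, uniformly over $\mathcal P$.

**Theorem 4.** *Assume (K1), and (A) or (S). For each $x\in\mathbf R$, uniformly in $P\in\mathcal P$,*
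$$\Pr\{T_n>x\}\le\Lambda_n(P)e^{-x}+o(1).\tag{3.1}$$
*If (A) and (K2) hold, or if $\mathcal P$ is flat, then, uniformly in $P\in\mathcal P$,*
$$\Pr\{T_n\le x\}=\exp\{-\Lambda_n(P)e^{-x}\}+o(1).\tag{3.2}$$

*Proof.* The functions $t\mapsto p(t,h)/h^d$, $h\le1$, form a tight family of probability densities. Hence, for any $\varepsilon_n\to0$,
$$\mu_n\{p\le\varepsilon_nh^d\}\to0.\tag{3.3}$$
Put $\omega_n=\log n$ in setting (A) and $\omega_n=(nh_n^d/\log n)^{1/2}$ in setting (S). In setting (A) the bandwidths with $nh^d\le\log^3n$ have $\mu_n$-measure $o(1)$. So in both settings, for every $C$,
$$\mu_n\{np\le C\omega_n\log n\}\to0.\tag{3.4}$$
In setting (S) the densities above are uniformly integrable, so we also have
$$\mu_n\{p\ge h_n^d/\varepsilon_n\}\to0.\tag{3.5}$$

*Step 1 (boxes).* Fix $x$ and a small $\delta>0$, and put $A=1/\delta$. Choose $\eta\le\delta^2$ so small that $\|G_\nu(z)-G_\nu(0)\|\le\delta/2$ for $z\in Q$ whenever $\nu W\le1$. We write $\epsilon(\delta)$ for any quantity that tends to zero, uniformly over the boxes concerned, when $n\to\infty$ and then $\delta\to0$. In Steps 1–4 the constants $c,C$ do not depend on $\delta$ or $\eta$.

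In setting (A), tile $\mathcal T_n$ by the boxes
$$B=(t_B+[0,\eta h_B]^d)\times[h_B,e^\eta h_B],\qquad h_B\in e^{-\eta\mathbf N},\quad t_B\in\eta h_B\mathbf Z^d.$$
In setting (S), take $h_B=h_n$ and replace the second factor by $\{h_n\}$. The map $x\mapsto(x-t_B)/h_B$ turns $B$ into the cube $Q$ of Section 2. Let $S_B$ be the ball corresponding to $S$, and put
$$\tau_B=(t_B,h_B),\quad p=p_B=p(\tau_B),\quad m=np,\quad L=\log(b_n/p)+x,\quad\mu_B=\eta^kp/J_n.$$
Then $L\to\infty$ uniformly in $B$. Since $(1+|y|)|\nabla\log W(y)|$ is bounded,
$$w_\tau=e^{O(\eta)}w_{\tau_B}\quad\text{pointwise, for }\tau\in B.\tag{3.6}$$
Hence $\sum_B\mu_B\le C$, and $\mu_n(B)=e^{O(\eta)}\mu_B$ if $B\subset\mathcal T_n$. We call $\mu_B$ the weight of $B$. The boxes that stick out of $\mathcal T_n$ have total weight $o(1)$.

Call $B$ *central* if $B\subset\mathcal T_n$ and $\omega_n\log n\le m\le n^{1-\delta}$. Let $B^\circ$ be the part of $B$ corresponding to $Q^\circ=[\eta^2,\eta-\eta^2]^k$. An *exceedance* is a pair $(\tau,s)$ at which the expression in braces in (1.1) is larger than $x+\log b_n$.

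*Step 2. Outside an event of probability $\epsilon(\delta)$, every exceedance has $\tau\in B^\circ$ for a central box $B$, and $|s|\le(A/2)\sqrt{L/m}$.*

First let $m\le c_1\log n$, with $c_1$ small, and put $V=\sum_iw_{\tau_B}(X_i)$. On $B$ we have $\ell\le C(V+m)$ and $\log\hat p\le CV-\log n$. An exceedance therefore forces $V\ge c_2\log n$, where $c_2$ does not depend on $c_1$. Moreover,
$$\Pr\{V\ge c_2\log n\}\le\frac{Ee^{3V/c_2}-1}{n^3-1}\le\frac{e^{Cm}-1}{n^3-1}\le\frac{Cm}{n^2}.$$
Since $\sum_Bm\le C\eta^{-k}nJ_n$, the sum over all these boxes is $o(1)$.

There are $O(n)$ other boxes. For each of them, (3.6) and Bernstein's inequality show that, outside an event of probability $O(n^{-3})$, $n\hat p\le Cm$ on $B$, and also $n\hat p\ge cm$ if $m\ge C_1\log n$. If $m<C_1\log n$, then $|s|\sqrt{m/L}$ is bounded. So in either case an exceedance implies
$$\ell(\tau,s)>L-C+c|s|\sqrt{m/L}.$$
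Apply Proposition 2 to each dyadic range of $|s|\sqrt{m/L}$, at the corresponding level. The probability of an exceedance in $B$ is then at most
$$C\eta^kL^{(k-1)/2}e^{-L}+O(n^{-3})\le C\mu_B(L/\log n)^{(k-1)/2}+O(n^{-3}).\tag{3.7}$$
The first term gains a factor $C\eta$ if $\tau$ is restricted to $B\setminus B^\circ$. It gains a factor $Ce^{-cA}$ if $|s|>(A/2)\sqrt{L/m}$.

For these boxes $L\le2\log n$. Those with $m<\omega_n\log n$ have total weight $o(1)$ by (3.4). Those with $m>n^{1-\delta}$ have total weight $o(1)$ in setting (S), by (3.5). In setting (A) they have $L\le2\delta\log n$, and together contribute at most $C\delta^{d/2}+o(1)$. This proves the claim. The same bounds show that the noncentral boxes contribute $\epsilon(\delta)$ to $\Lambda_n(P)$.

*Step 3 (Poissonization).* Extend the sample to an infinite sequence, let $N$ be an independent Poisson variable with mean $n$, and put
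$$\tilde\ell(\tau,s)=\sum_{i\le N}\log(1+sg_\tau(X_i))-nsPg_\tau.$$
For $\tau\in B$ this depends only on the restriction of a Poisson process to $S_B$. We claim that, for central $B$ and outside an event of probability $O(n^{-3})$,
$$\sup\big\{|\tilde\ell-\ell|:\tau\in B,\ |s|\le2A\sqrt{L/m}\big\}=o(1).\tag{3.8}$$

Outside such an event, at most $Cm$ of the first $n$ observations fall in $S_B$, and $|N-n|\le\sqrt n\log n$. Replacing $\log(1+sg-sPg)$ by $\log(1+sg)-sPg$ in $\ell$ costs $O(s^2pm)=O(pL)=o(1)$. Replacing $n$ by $N$ in the sum costs $O(|s|N')$, where $N'$ counts the $X_i\in S_B$ with $|i-n|\le\sqrt n\log n$. This count is binomial with mean $O(p\sqrt n\log n)$. Except with probability $O(n^{-3})$, we have $N'\le13$ if $m\le n^{1/4}$, and $N'\le C(p\sqrt n+1)\log n$ otherwise. In both cases $|s|N'=o(1)$, which proves (3.8).

With an exceptional probability of the same order, $\hat p=e^{O(\eta)}p$ and $\mathcal L(\hat p)=(1+o(1))L$ on a central box. Replacing $\hat p$ by $p$ and $\mathcal L(\hat p)$ by $L$ then changes the expression in (1.1) by at most $CA\eta\le C\delta$.

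Let $F_B^\pm$ be the event $F$ of Section 2 for the cube $Q^\circ$, with $\tilde\ell$ in place of $\ell$ and $L\pm C_2\delta$ in place of $L$. If $C_2$ is large, then, up to events of probability $\epsilon(\delta)$,
$$\bigcup_{B\text{ central}}F_B^+\ \subset\ \{T_n>x\}\ \subset\bigcup_{B\text{ central}}F_B^-.\tag{3.9}$$

*Step 4 (one box).* Every sequence of central boxes has a subsequence satisfying (2.9), with $\nu=\lim\nu_{\tau_B}$ and $G_\nu(0)=\lim G(\tau_B)$. By (3.8), $F_B^\pm$ lies, up to a negligible event, between two events of Proposition 3 whose levels are within $C\delta$ of $L$. For these we may use $A/2$ and $2A$ in place of $A$. Hence, uniformly over central boxes,
$$\Pr F_B^\pm\le e^{-x}\frac{J_n}{b_n}L^{(k-1)/2}\mu_B\big(\Phi(G(\tau_B))+\epsilon(\delta)\big).\tag{3.10}$$
The right sides add up to $\Lambda_n(P)e^{-x}+\epsilon(\delta)$. With (3.9), this proves (3.1).

Call a central box *regular* if the least eigenvalue of $G(\tau_B)$ is at least $\delta$. In the flat case we also require that it contain a point $\tau$ with $\nu_\tau$ within $\varepsilon_n$ of Lebesgue measure, in a fixed metric for the vague topology. If $\varepsilon_n\to0$ slowly enough, this removes boxes of total weight $o(1)$. Since $\Phi$ is continuous and vanishes on singular matrices, the central boxes that are not regular contribute $\epsilon(\delta)$ to the sum of (3.10).

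Every limit $\nu$ along regular boxes has the following property:
$$g_z\text{ is not a multiple in }L_2(\nu)\text{ of }g_{\tau'},\quad\text{for any }z\in Q\text{ and any other }\tau'\in\mathbf R^d\times(0,\infty).\tag{3.11}$$
In the flat case $\nu$ is a multiple of Lebesgue measure, and the two functions have different supports.

Under (A) and (K2), $g_z$ is a multiple of $q_+^r$, where $q(x)=1-|x-t|^2/h^2$ belongs to
$$\mathcal V=\operatorname{span}(1,x_1,\dots,x_d,|x|^2).$$
The coordinates of $(g_z,\nabla_zg_z)$ are $q_+^{r-1}$ times a basis of $\mathcal V$. Since $G_\nu(z)$ is nonsingular, no nonzero element of $\mathcal V$ vanishes $\nu$-a.e. on $\{q>0\}$. If $g_z$ were a multiple of $g_{\tau'}$, with polynomial $q'$, then $q=cq'$ would hold $\nu$-a.e. on $\{q>0\}$ for some $c>0$, and hence identically. The two windows would then coincide. This proves (3.11).

On regular boxes we also have $v(z)\ge\delta/2>2/(A/2)^2$. So the second part of Proposition 3 applies, and (3.10) is an equality for them. Thus (3.9) remains true with regular boxes only, and
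$$\sum_{B\text{ regular}}\Pr F_B^\pm=\Lambda_n(P)e^{-x}+\epsilon(\delta).\tag{3.12}$$

*Step 5 (two boxes). There is $c>0$, depending on $\delta$ and $\eta$, such that for large $n$ and distinct regular boxes,*
$$\Pr(F_B^\pm\cap F_{B'}^\pm)\le n^{-c}(p_B\wedge p_{B'}).\tag{3.13}$$

For $\tau\in B^\circ$ and $\tau'\in B'^\circ$ let
$$\varrho=\frac{|P(g_\tau g_{\tau'})|}{\sqrt{Pg_\tau^2\,Pg_{\tau'}^2}}.$$
We first show that $\varrho$ stays away from $1$. Suppose $\varrho\to1$ along a sequence, with $h_{B'}\le h_B$. Rescale at $B$ and pass to a limit $\nu$. The supports of the two functions meet, so the rescaled $t'$ is bounded.

If $h_{B'}/h_B$ stays bounded below, then $Pg_{\tau'}^2\asymp p_{B'}\asymp p_B$. The limits of $\tau$ and $\tau'$ are distinct, because $\tau\in B^\circ$. Equality in the Cauchy–Schwarz inequality then contradicts (3.11). If $h_{B'}/h_B\to0$, then $g_z^2\nu$ is a point mass, where $z$ is the limit of $\tau$. In that case $g_z$ is a multiple in $L_2(\nu)$ of $g_{\tau''}$ for a small window $\tau''$ near that point. This again contradicts (3.11).

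Now label the boxes so that $p_{B'}\le p_B$, and let $L\le L'$ be their levels. By regularity, $\varrho\le C\sqrt{p_{B'}/p_B}$. By centrality, $L/L'\ge\delta/2$. Also $L/L'\to1$ when $p_{B'}/p_B$ is bounded below. Treating small and bounded-below values of $p_{B'}/p_B$ separately, we obtain
$$\sqrt{L/L'}\ge\varrho+c_3\quad\text{for some }c_3\in(0,1).\tag{3.14}$$

In each box take a net of mesh $1/\log n$ for the norm $\|\cdot\|$. It has at most $(\log n)^C$ points. The function $E\ell$ is Lipschitz with constant $O(\sqrt L)$. By (2.4) under $P$, the oscillation of $\ell-E\ell$ is at most $1/2$ on every cell of the net, outside an event of probability $O(n^{-3})$. In view of (3.8), it therefore suffices to bound $\Pr\{\ell(\theta)>L-2,\ \ell(\theta')>L'-2\}$ for fixed $\theta$ and $\theta'$.

If $\ell(\theta)$ has variance $\sigma^2$, its mean is $-(1+o(1))\sigma^2/2$. Since $L/\sigma+\sigma/2\ge\sqrt{2L}$, on this event the standardized variables satisfy
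$$U\ge(1-o(1))\sqrt{2L},\qquad U'\ge(1-o(1))\sqrt{2L'}.$$
Their correlation is at most $\varrho+o(1)$ in absolute value, and their summands are $o((\log n)^{-1/2})$. Bernstein's inequality for $U'+c_3U$, together with (3.14), bounds the probability by
$$\exp\Big(-(1-o(1))L'\,\frac{(1+c_3\sqrt{L/L'})^2}{1+2c_3\varrho+c_3^2}\Big)\le e^{-(1+c_3^2/5)L'}.$$
As $e^{-L'}\le Cp_{B'}\le Cn^{-\delta}$, (3.13) follows.

*Step 6 (conclusion).* For regular boxes write $B\sim B'$ if $S_B\cap S_{B'}\ne\emptyset$. Fix a sign and write $F_B=F_B^\pm$. The event $F_B$ is independent of the family $\{F_{B'}:B'\not\sim B\}$. Theorem 1 of Arratia, Goldstein and Gordon (1989) then states that
$$\Big|\Pr\bigcap_BF_B^c-e^{-\sum_B\Pr F_B}\Big|\le\sum_{B\sim B'}\Pr F_B\Pr F_{B'}+\sum_{B\sim B',\,B\ne B'}\Pr(F_B\cap F_{B'}).$$
By (3.10), (3.13) and $p\le n^{-\delta}$, every term on the right is at most $Cn^{-c}(p_B\wedge p_{B'})$. Each box has $O(\log n)$ neighbors with equal or larger bandwidth, and $\sum_Bp_B=O(\log n)$. So the right side is $O(n^{-c}\log^2n)$. Combine this with (3.9) and (3.12), and let $\delta\to0$ to obtain (3.2). □

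## 4. Kernel density estimators: the distribution free limit

At one given scale a bounded density can be very far from constant. The next lemma shows that this cannot happen, for a positive fraction of the mass, at a positive fraction of the scales.

**Lemma 5.** *Assume (K1), and either (S), or (A) with $\dim\mathcal P=d$. Then $\mathcal P$ is flat and $\sup_{P\in\mathcal P}|\Lambda_n(P)-\gamma|\to0$.*

*Proof.* Let $\psi$ be continuous with compact support. Put $\phi(y)=\psi(-y)-W(y)\int\psi$ and $\phi_h=h^{-d}\phi(\cdot/h)$, so that $\int\phi=0$. The integral $\int|\nu_\tau\psi-\int\psi|\,d\mu_n$ equals $\|\phi_{h_n}*P\|_1$ in setting (S), and this tends to zero uniformly on compact subsets of $L_1$. In setting (A) it equals
$$\frac1{J_n}\int_\rho^1\|\phi_h*P\|_1\frac{dh}h,\qquad\rho=n^{-1/d}.\tag{4.1}$$

Fix $\varepsilon\in(0,1/2)$. For some $R$ and all large $n$, the set $\{x:|x|\le R,\ P(D(x,\rho))\le\rho^{d-\varepsilon}\}$ has probability at least $1-\varepsilon$. Let $P'$ be $P$ conditioned on this set. Then
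$$P'(D(x,\rho/2))\le2\rho^{d-\varepsilon}\quad\text{for all }x.\tag{4.2}$$
Let $\varphi_h$ be the $N(0,h^2\mathrm{Id})$ density, $u_h=\varphi_h*P'$, and $H(h)=-\int u_h\log u_h$. By (4.2), $u_\rho\le C\rho^{-\varepsilon}$, so $H(\rho)\ge-\varepsilon J_n-C$. Also $H(1)\le C(R)$. De Bruijn's identity (Stam (1959)) states that $H'(h)=h\int|\nabla u_h|^2/u_h$. By the Cauchy–Schwarz inequality,
$$\int_\rho^1\big(h\|\nabla u_h\|_1\big)^2\frac{dh}h\le H(1)-H(\rho)\le\varepsilon J_n+C(R).\tag{4.3}$$
For $\sigma\in(0,1)$, since $\int\phi=0$,
$$\|\phi_h*P\|_1\le2\varepsilon\|\phi\|_1+\|\phi-\phi*\varphi_\sigma\|_1+\int|\phi(y)|\min\big(2,h|y|\,\|\nabla u_{\sigma h}\|_1\big)dy.$$
The bandwidths with $\sigma h<\rho$ contribute $o(1)$ to (4.1). By (4.3) and Jensen's inequality, the upper limit of (4.1) is at most
$$2\varepsilon\|\phi\|_1+\|\phi-\phi*\varphi_\sigma\|_1+\int|\phi(y)|\min\big(2,|y|\sqrt\varepsilon/\sigma\big)dy.$$
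Let $\varepsilon\to0$ and then $\sigma\to0$. This proves flatness. In particular, $G(\tau)\to G_0$ in $\mu_n$-probability.

Next we show that
$$\mathcal L(p+1/n)=\log h^{-d}+o(\log n)\quad\text{in }\mu_n\text{-probability}.\tag{4.4}$$
The required lower bound on $p$ is (3.3), and in setting (S) the upper bound is (3.5). In setting (A), (4.2) gives $P'w_\tau\le Ch^d\rho^{-\varepsilon}$ for $h\ge\rho$. Where $p(\tau)$ exceeds twice this bound, at least half of $p(\tau)$ comes from the discarded part of $P$. So this set has $\mu_n$-measure at most $2\varepsilon$, and (4.4) follows.

Finally, $\int(\log h^{-d})^{(k-1)/2}d\mu_n=b_n/J_n$. Bounded convergence in (1.4) gives $\Lambda_n(P)\to\Phi(G_0)=\gamma$. □

**Theorem 6.** *Assume (K1), and either (S), or (A) with $\dim\mathcal P=d$. Then*
$$\lim_{n\to\infty}\ \sup_{P\in\mathcal P}\ \sup_{x\in\mathbf R}\big|\Pr\{T_n-\log\gamma\le x\}-e^{-e^{-x}}\big|=0.$$
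*In both settings this applies to every single law with a density on $\mathbf R^d$. In setting (A) it applies to every tight family with uniformly integrable densities.*

*Proof.* Combine Theorem 4 and Lemma 5. Uniformity in $x$ follows because the limit is a continuous distribution function. □

*Remark.* For $d=1$ and a single bandwidth, $b_n=1$ and $\gamma=\|K'\|_2/(e\pi\|K\|_2)$. This is the Bickel–Rosenblatt constant for an interval of length one, multiplied by the factor $e^{-1}$ that comes from the middle term of (1.1).

## 5. Data-dependent normings

For laws of smaller dimension we estimate the norming by $\hat\Lambda_n=\Lambda_n(P_n)$.

**Lemma 7.** *Under (K1), and (A) or (S), $\hat\Lambda_n-\Lambda_n(P)\to0$ in probability, uniformly over $\mathcal P$.*

*Proof.* Let $\Delta(\tau)$ be the distance between $(p,pG)(\tau)$ and its empirical version. The entries of $(p,pG)$ are expectations of functions bounded by $Cw_\tau$, so $E\Delta\le C\min(p,\sqrt{p/n})$. By (3.4),
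$$J_n^{-1}E\int\Delta\,d\lambda_n\le C\int\min\big(1,(np)^{-1/2}\big)d\mu_n\to0.$$
Divide the integrand of (1.4) and its empirical version by $(\log n)^{(k-1)/2}$. Where $\Delta\le\varepsilon p$, they differ by at most $\varepsilon'p$, where $\varepsilon'\to0$ as $\varepsilon\to0$, by the uniform continuity of $\Phi$. Elsewhere both are at most $C\Delta/\varepsilon$. Integrate, and let $n\to\infty$ and then $\varepsilon\to0$. □

**Lemma 8.** *Assume (A), (K2) and $\dim\mathcal P>d-1$. Then $\liminf_n\inf_{P\in\mathcal P}\Lambda_n(P)>0$.*

*Proof.* Fix $d-1<a_2<a_1<\dim\mathcal P$ and a large integer $M$. Let $\mathcal D_j$ be the partition of $\mathbf R^d$ into $M$-adic cubes of side $M^{-j}$, and let $j_1=\lfloor J_n/\log M\rfloor$. Give each $D\in\mathcal D_j$, $0\le j<j_1$, the weight $P(D)/j_1$. Let $H(D)\in[0,d\log M]$ be the entropy of the distribution of $P(\cdot\,|D)$ among the $M^d$ subcubes of $D$.

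By the chain rule, the weighted mean of $H(D)$ is
$$\frac1{j_1}E\log\frac{P(D_0(X))}{P(D_{j_1}(X))},$$
where $X$ has law $P$ and $D_j(X)$ is the cube of $\mathcal D_j$ containing it. The logarithm is nonnegative, and $\log P(D_0(X))$ is bounded in probability by tightness. By (1.5), the mean is at least $a_1\log M$ for large $n$. Call $D$ *rich* if $H(D)\ge a_2\log M$. The rich cubes then have total weight at least $4c_0:=(a_1-a_2)/d$.

The zero set of a nonzero $q\in\mathcal V$ is contained in a sphere or a hyperplane, so it meets at most $C_dM^{d-1}$ of the closed subcubes of a cube. Choose $M\ge4\sqrt d$ with $C_dM^{d-1}<M^{a_2}$. Rescale the measures $P(\cdot\,|D)$, for $D$ rich, to the unit cube. No weak limit of these measures is carried by such a zero set, since the entropies would then eventually be smaller than $a_2\log M$. By compactness, the rescaled measures integrate $q^2$ to at least $c\|q\|^2$ for all $q\in\mathcal V$, where $\|\cdot\|$ is any fixed norm on $\mathcal V$.

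For $D\in\mathcal D_j$, $1\le j<j_1$, put
$$\mathcal T_D=D\times[2\sqrt d\,M^{-j},4\sqrt d\,M^{-j}].$$
These sets are disjoint, lie in $\mathcal T_n$, and have equal $\lambda_n$-measure. For $\tau\in\mathcal T_D$ and $x\in D$ we have $|x-t|\le h/2$. So, if $D$ is rich, then on $\mathcal T_D$ both $p(\tau)$ and the least eigenvalue of $p(\tau)G(\tau)$ are at least $cP(D)$.

Let $p_D=\sup_{\mathcal T_D}p$. As in (3.6), $p$ varies by a bounded factor on $\mathcal T_D$, so $\sum_{D\in\mathcal D_j}p_D\le C$. Discard three groups of cubes:

- those with $p_D>C'P(D)$, of total weight at most $c_0$ if $C'$ is large;
- those with $j<c_0j_1$, of total weight at most $c_0+o(1)$;
- the remaining ones with $P(D)>M^{-ja_1}$, of total weight $o(1)$ by (1.5).

Rich cubes of total weight at least $c_0$ are left. On their sets $\mathcal T_D$ we have $\Phi(G)\ge c$, $p\ge cP(D)$ and $\mathcal L(p+1/n)\ge c\log n$. Hence $\Lambda_n(P)\ge cb_n^{-1}j_1(\log n)^{d/2}$, which is bounded away from zero. □

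**Theorem 9.** *Assume (A), (K2) and $\dim\mathcal P>d-1$. Then*
$$\lim_{n\to\infty}\ \sup_{P\in\mathcal P}\ \sup_{x\in\mathbf R}\big|\Pr\{T_n-\log\hat\Lambda_n\le x\}-e^{-e^{-x}}\big|=0.$$
*For every $d$ there is a law of dimension $d-1$ for which the conclusion fails.*

*Proof.* By Lemma 8, every subsequence has a further subsequence along which $\Lambda_n(P)\to\Lambda\in(0,\infty)$. Along it, $\hat\Lambda_n\to\Lambda$ in probability by Lemma 7, and Theorem 4 gives the result.

For the last statement, let $P$ be uniform on a unit cube in a hyperplane, which is a point mass if $d=1$. A nonzero element of $\mathcal V$ vanishes on the support of $P$. Hence $G(\tau)$ is singular for all $\tau$, both for $P$ and for $P_n$, and $\Lambda_n(P)=\hat\Lambda_n=0$. □

To obtain a band, fix $\alpha\in(0,1)$ and $\gamma_0\in(0,\gamma]$, and put
$$\hat x_n=\log(\hat\Lambda_n\vee\gamma_0)-\log\log\frac1{1-\alpha}.$$
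For $|y|\le h^{-d}\|K\|_\infty$, replace $Pg_\tau$ by $h^dy/\|K\|_2$ in the expression in braces in (1.1). Let $C_n(t,h)$ be the set of those $y$ for which the result is at most $\hat x_n+\log b_n$ for all $|s|\le s_0$. For each $s$ the expression is monotone in $y$, so $C_n(t,h)$ is an interval. It depends only on the data.

**Corollary 10.** *Assume (A) and (K2). Uniformly in $P\in\mathcal P$,*
$$\Pr\big\{Ef_{n,h}(t)\in C_n(t,h)\text{ for all }t\in\mathbf R^d,\ n^{-1/d}\le h\le1\big\}=(1-\alpha)^{\min(1,\Lambda_n(P)/\gamma_0)}+o(1).$$
*Thus the asymptotic coverage is at least $1-\alpha$ uniformly over every tight family, and it equals $1-\alpha$ if $\dim\mathcal P=d$.*

*Proof.* The event in question is $\{T_n\le\hat x_n\}$. Along any subsequence on which $\Lambda_n(P)$ converges, $\hat x_n$ converges in probability to a finite constant, by Lemma 7. Apply Theorem 4, and Lemma 5 for the last assertion. □

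*Remark.* The band remains valid when the bandwidth is chosen from the data within $[n^{-1/d},1]$, in any way and separately at each point. If $P$ has a density $f$ and a bound on $|Ef_{n,h}(t)-f(t)|$ is available, one may enlarge each interval by that bound and intersect over $h$. This gives a band for $f$ itself with no selection of bandwidth.
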